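# Learning from an Unknown Bandit Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Petriconi, Menet and Vernade (2026) showed that the internal gap estimates of a LITE sampler can be computed from its sampling probabilities when its link function is known. We determine how well this can be done when the link is unknown. For any fixed number of independent Gaussian arms and a nonparametric class of links, the minimax trajectory-level error is of order $1/\sqrt{T\log T}$, even though the probabilities are observed exactly. To first order, the only obstruction is a single number, the learner's optimism. When several arms are optimal, we find the exact constant and attain it with an observer that knows neither the link nor the instance. We also determine the minimax rate, $\varepsilon/\sqrt T$, for learners whose policy is within $\varepsilon$ of a known reference.

## 1 Introduction

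Suppose a colleague hands you the record of a finished adaptive experiment. For every round, it lists the option served and the exact probabilities used to draw it. The outcomes have been deleted, and nobody remembers which sampling rule was running. How much of what the system believed can you reconstruct?

Petriconi, Menet and Vernade (2026), henceforth PMV, study this question for *LITE sampling* (LS), which converts standardized posterior means into probabilities through a link $v$. Their method, iLITE, is exact when $v$ is known. If the learner has the same posterior as a known reference but a policy that differs by $\varepsilon$, they bound the error by
$$O\big(\varepsilon\sqrt{\log T/T}+\varepsilon\,t^*/T\big)\tag{1}$$
for a fixed number of arms. Here $t^*$ counts the pulls of arms other than the most pulled one. They give no lower bound, and their observer does not try to learn the link.

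Our first contribution is a lower bound. Translating the link adds an optimism bonus to every arm. A more optimistic learner behaves exactly like a less optimistic one whose early rewards were slightly lucky, and only logarithmically much information separates the two accounts. Every observer therefore incurs error $\Omega(1/\sqrt{T\log T})$.

Our second contribution shows that there is no other obstruction. Any two statistically plausible accounts of the same record essentially differ by such a translation. This yields an observer that matches the lower bound over a nonparametric class of links, including the leading constant. We also find the optimal form of (1).

## 2 Preliminaries

There are $K\ge2$ arms with means $\theta\in\Theta:=[-1,1]^K$. The $i$-th pull of arm $a$ returns $\theta_a+\xi_{a,i}$, where the $\xi_{a,i}$ are independent standard normal variables. The learner uses the prior $\mathcal N(0,I)$, as in the experiments of PMV.

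The *count* $n_{a,t}$ is one plus the number of pulls of $a$ before round $t$. The posterior standard deviation is $\sigma_{a,t}=n_{a,t}^{-1/2}$ and the posterior mean is $\mu_{a,t}=\mu_a(n_{a,t})$, where
$$\mu_a(n):=\frac1n\sum_{i<n}(\theta_a+\xi_{a,i}).$$
We write $W_a(n):=\sqrt n\,(\mu_a(n)-\theta_a)$ for its standardized error.

**Definition 2.1 ($v$-LS; PMV, after Menet et al., 2025).** Let the *link* $v$ be a continuous, strictly increasing CDF. In round $t$, $v$-LS draws $a_t$ with probabilities
$$q_{a,t}=v(z_{a,t}),\qquad z_{a,t}:=(\mu_{a,t}-\kappa_t)/\sigma_{a,t}.$$
The threshold $\kappa_t$ makes the probabilities sum to one. We call $z_{a,t}$ the *score* of arm $a$.

**Definition 2.2 (Regular links).** The class $\mathcal V$ consists of the links for which $\lambda=\log\frac v{1-v}$ has a locally Lipschitz second derivative, with
$$\lambda'(x)\ge L^{-1}(1+|x|)^{-L},\qquad |\lambda^{(j)}(x)|\le L(1+|x|)^L\quad(j=1,2,3)$$
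almost everywhere, and for which, for all $x\ge0$,
$$L^{-1}e^{-Lx^2}\le v(-x)\le Le^{-x^2/L},\qquad L^{-1}e^{-Lx^2}\le1-v(x)\le \frac L{1+x^2}.$$

PMV use two links: the normal CDF $\Phi$, and $\Psi(x)=\exp(-(\sqrt{x^2+4}-x)^2/8)$, which gives the sampler of O'Donoghue and Lattimore (2021). We fix $L\ge1$ large enough that $\mathcal V$ contains both, together with their translates by at most $1$. Every learner in this class is no-regret, by Lemma A.2.

## 3 Problem Formulation

The observer receives the *transcript* $(a_t,q_t)_{t\le T}$, where $q_t$ is the demonstrator's exact sampling distribution. It knows the prior and the noise variance, and it sees no rewards.

**Objective.** We use the loss of PMV. Fix $\gamma\in(0,1/2)$ and let $\hat a^*$ be the most pulled arm. The set $M$ of *relevant rounds* consists of those $t$ with $a_t\ne\hat a^*$ and $q_{a_t,t},q_{\hat a^*,t}\ge\gamma$. Estimates $\hat\Delta_t$ of the internal gaps $\Delta_t=\mu_{\hat a^*,t}-\mu_{a_t,t}$ incur the error
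$$\mathcal E_T^\gamma=\frac1T\sum_{t\in M}|\hat\Delta_t-\Delta_t|.$$
For a class $\mathcal C$ of demonstrators, the minimax error is
$$\mathcal R_T(\mathcal C)=\inf_{\text{observers}}\ \sup_{\mathcal A\in\mathcal C,\ \theta\in\Theta}\mathbb E\,\mathcal E_T^\gamma .$$

With link $v$, iLITE outputs
$$\Delta^v_t:=\sigma_{\hat a^*,t}\,v^{-1}(q_{\hat a^*,t})-\sigma_{a_t,t}\,v^{-1}(q_{a_t,t}).$$
If the link it uses is the true link translated by $\beta$, its error is exactly $|\beta|D_T$, where
$$D_T:=\frac1T\sum_{t\in M}|\sigma_{\hat a^*,t}-\sigma_{a_t,t}|.$$
This observable quantity is the unit in which we state the exact constant. Throughout, $c,C>0$ depend only on $K,L,\gamma$, and $T$ is sufficiently large.

**Related work.** The model, the loss and iLITE are due to PMV. We know of no earlier lower bound for this loss. Hüyük et al. (2022) infer evolving beliefs within parametric families.

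Two earlier lower bounds are also logarithmic. Guo et al. (2022) show that the true mean of an arm pulled $O(\log T)$ times cannot be estimated faster than $1/\sqrt{\log T}$. Aubert et al. (2023) prove a logarithmic lower bound for estimating the learning rate of Exp3 from its actions. Both bounds come from the scarcity of exploratory pulls. Ours holds when two arms are pulled linearly often and all probabilities are revealed.

The upper bound uses the familiar principle that volatility is easier to learn than drift (Merton, 1980; Florens-Zmirou, 1993). Its conclusion is adaptivity in the sense of Bickel (1982). Han (2026) analyzes Thompson sampling with tied arms using a support theorem for diffusions, and our Lemma A.5 is an elementary argument in that spirit.

## 4 Inverting LS without the link

We begin with the case in which only one parameter of the link is unknown. The longer proofs are in the appendices.

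### 4.1 An idealized setting: unknown optimism

Given a bonus $g:\mathbb N\to\mathbb R$, let $\mathcal A_g$ be the learner that keeps the usual posterior but applies $v$-LS to $\mu_{a,t}+g(n_{a,t})$. Its internal gaps are
$$\Delta_t=\Delta_t^v-\big(g(n_{\hat a^*,t})-g(n_{a_t,t})\big).\tag{2}$$

**Lemma 4.1 (A bonus looks like luck).** Put $d_i=(i+1)g(i+1)-i\,g(i)$. The transcript of $\mathcal A_g$ on the instance $\theta+g(1)\mathbf 1$ has the same law as the transcript of $v$-LS with rewards $\theta_a+d_i+\xi_{a,i}$.

*Proof.* Telescoping gives
$$\frac1n\sum_{i<n}(\theta_a+d_i+\xi_{a,i})=\frac1n\sum_{i<n}(\theta_a+g(1)+\xi_{a,i})+g(n)-g(1).$$
The last term is common to all arms, so the threshold absorbs it. ∎

The translated link $v_\beta(x):=v(x+\beta)$ corresponds to $g(n)=\beta/\sqrt n$. In this case
$$d_i=\beta(\sqrt{i+1}-\sqrt i),\qquad \sum_{i<n}d_i^2=\beta^2\big(\tfrac14\log n+O(1)\big).\tag{3}$$
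Up to a bounded term, the information about $\beta$ is thus $\frac14\sum_a\log n_{a,T}$. This is half of the learner's own information gain.

### 4.2 Blind iLITE

Now let the whole link be unknown. Set
$$\ell=\log T,\quad \Lambda=5\sqrt{\log\ell},\quad \tau=e^{\ell^{1/4}},\quad t_0=\lceil e^{\sqrt\ell}\rceil,\quad T_j=\lfloor T\tau^{-j}\rfloor.$$
Let $S=\{a:n_{a,T}\ge T_1\}$ be the set of frequently pulled arms. It always contains $\hat a^*$.

An *explanation* of a transcript is a triple $(v,\theta,\xi)\in\mathcal V\times\Theta\times\mathbb R^{K\times T}$ for which $v$-LS computes the recorded probabilities along the recorded actions. It is *typical* if, for all arms $a$, all $n\le T$ and all intervals $J\subseteq[T]$,
$$|W_a(n)|\le\Lambda,\tag{T1}$$
$$\Big|\sum_{i\in J}\xi_{a,i}\Big|\le\ell\sqrt{|J|},\qquad\Big|\sum_{i\in J}(\xi_{a,i}^2-1)\Big|\le\ell^2\sqrt{|J|}.\tag{T2}$$

**Algorithm 1 (Blind iLITE).**

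1. Choose any typical explanation $(\tilde v,\tilde\theta,\tilde\xi)$, with standardized errors $\tilde W_a(n)$. If none exists, output $\Delta_t^\Phi$.
2. Compute
$$\hat\beta=\frac1{|S|H}\sum_{a\in S}\sum_{n=t_0}^{T_5}\frac{\tilde W_a(n)}n,\qquad H=\sum_{n=t_0}^{T_5}\frac1n .$$
3. Run iLITE with the inverse link $\tilde v^{-1}-\hat\beta$.

The choice in Step 1 can be made measurably. Typical triples form a compact metrizable set by Arzelà–Ascoli, and for each action sequence they map continuously to $(q_t)_{t\le T}$. Such a map has a Borel right inverse on its image.

The key fact is that the chosen explanation can be wrong in essentially one way.

**Proposition 4.2 (Rigidity).** Let the demonstrator be $v$-LS with $v\in\mathcal V$ and $\theta\in\Theta$. With probability at least $1-C\ell^{-2}$, the true explanation is typical and the following holds. If $|S|\ge2$, then for every typical explanation there is a number $\tilde\beta$ such that

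- (a) $|\tilde v^{-1}(q)-v^{-1}(q)-\tilde\beta|\le Ce^{-c\sqrt\ell}$ for all $q\in[\gamma,1-\gamma]$;
- (b) $|\tilde W_a(n)-W_a(n)-\tilde\beta|\le1/\ell$ for all $a\in S$ and $t_0\le n\le T_5$.

Step 2 estimates $\tilde\beta$, and Step 3 removes it. Write $\mathrm{LS}$ for the class of all $v$-LS learners with $v\in\mathcal V$.

**Theorem 4.3 (Minimax rate).** For every $K\ge2$,
$$\frac c{\sqrt{T\log T}}\le\mathcal R_T(\mathrm{LS})\le\frac C{\sqrt{T\log T}},$$
and Blind iLITE attains the upper bound.

**Theorem 4.4 (Exact constant).** Fix $\theta$ with exactly $m\ge2$ optimal arms. Fix $v$ and $\beta_0>0$ such that $v_\beta\in\mathcal V$ and $\theta+\beta\mathbf 1\in\Theta$ for $|\beta|\le\beta_0$. Let $\mathbb P_\beta$ be the law of $v_\beta$-LS on $\theta+\beta\mathbf 1$, and let $Z\sim\mathcal N(0,1)$. For every $x>0$,
$$\lim_{T\to\infty}\ \inf_{\text{observers}}\ \sup_{|\beta|\le\beta_0}\mathbb P_\beta\Big(\mathcal E_T^\gamma\ge\frac{2xD_T}{\sqrt{m\log T}}\Big)=\mathbb P(|Z|\ge x),$$
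and Blind iLITE attains this limit.

The observers in the infimum may know the shape of the link and all the true reward gaps. Blind iLITE is given neither, and it loses nothing to first order.

### 4.3 The $(\varepsilon,0)$-LS family

Fix a reference link $v\in\{\Phi,\Psi\}$. Let $\mathcal F_\varepsilon$ be the $(\varepsilon,0)$-LS family of PMV. On a common history, its members have the same internal gaps as $v$-LS, and their sampling probabilities differ from those of $v$-LS by at most $\varepsilon$.

**Theorem 4.5.** Uniformly over $0<\varepsilon<\gamma/2$, up to constant factors,
$$\mathcal R_T(\mathcal F_\varepsilon)\asymp\frac\varepsilon{\sqrt T},\qquad \mathcal R_T(\mathcal F_\varepsilon\cap\mathrm{LS})\asymp\frac{\min\{\varepsilon,\,1/\sqrt{\log T}\}}{\sqrt T}.$$

In expectation, the logarithm in (1) can therefore be removed. So can the term $t^*/T$, which need not vanish when arms are tied. No observer improves the rate further on $\mathcal F_\varepsilon$. For true LS learners, learning the link improves on trusting the reference exactly when $\varepsilon\gg1/\sqrt{\log T}$.

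**Remark 4.6 (Correlation can reveal optimism).** Let $K\ge3$, and let the prior covariance be a correlation matrix $\Sigma_0$ with at least three distinct entries in each row. Such matrices exist arbitrarily close to $I$. Suppose $v$ is known and the learner is $v_\beta$-LS.

The observer can compute $\sigma_{b,t}v^{-1}(q_{b,t})=\mu_{b,t}+\beta\sigma_{b,t}-\kappa_t$. Put $\rho=\Sigma_0e_{a_1}$. The first increment of this vector equals $\beta(\sqrt{1-\rho_b^2/2})_b$ modulo the span of $\mathbf 1$ and $\rho$. These three vectors are linearly independent by strict concavity, so two rounds determine $\beta$ exactly. The independence of the prior is therefore essential to our lower-bound construction.

## 5 Conclusion

Exact inversion does not survive the loss of the link. The link's shape can be recovered from the transcript at no first-order cost, but its location is learned only at rate $1/\sqrt{\log T}$. That location alone determines the minimax rate and the leading constant.

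**Limitations and future work.** The results are asymptotic in $T$ for fixed $K$, and we do not give an efficient implementation of Step 1. The lower bounds also apply to observers that see only actions, but our upper bounds use the probabilities. We have not determined the rate for unknown links under correlated priors.

## Appendix A. Technical lemmas

**Conventions.** We write $x\lesssim y$ or $x=\tilde O(y)$ for $|x|\le\ell^Cy$. In particular, $x\gtrsim1$ means $x\ge\ell^{-C}$. Note that $e^{C\Lambda^2}\lesssim1$ and that $\tau$ exceeds every fixed power of $\ell$.

A quantity is *negligible*, written $\mathrm{ng}$, if its modulus is at most $Ce^{-c\sqrt\ell}$. We write $x\approx y$ if $x-y$ is negligible. Negligibility is preserved by positive powers and by factors $\ell^C$, and $t^{-c}$ is negligible for $t\ge t_0$.

We put $\nabla x_t=x_{t+1}-x_t$. Arms are labelled so that $\theta_1\ge\theta_2\ge\cdots$, and $\delta_a=\theta_1-\theta_a$. Then
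$$z_{a,t}=W_a(n_{a,t})-\sqrt{n_{a,t}}\,(\delta_a+\kappa_t-\theta_1).\tag{4}$$

For an arm $a$ and an interval $J$ of rounds, let $N$ be the number of pulls of $a$ in $J$ and let $Q=\sum_{t\in J}q_{a,t}$. We use the condition
$$|N-Q|\le\ell\sqrt Q+\ell^2\quad\text{for all }a\text{ and }J.\tag{T3}$$
It implies $Q\le2N+4\ell^2$ and $N\le2Q+2\ell^2$.

Freedman's inequality states that a martingale $X$ started at zero, with increments bounded by one and predictable variance $V$, satisfies $\mathbb P(|X|\ge x,V\le y)\le2e^{-x^2/(2y+2x)}$. A union bound over $a$, $J$ and dyadic $y$ shows that (T3) fails with probability at most $1/T$, for any demonstrator.

Gaussian and chi-square tail bounds give the same for (T2). The Gaussian maximal inequality on dyadic blocks bounds the failure probability of (T1) by $C\ell e^{-(\Lambda-1)^2/4}$. Hence the event $G$ that the true trajectory satisfies (T1)–(T3) has probability at least $1-\ell^{-3}$.

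**Lemma A.1.** Let $\bar D_T=\frac1T\sum_{t\in M}(\sigma_{a_t,t}+\sigma_{\hat a^*,t})$. Under (T3), $\bar D_T\le C(\sqrt{|M|}+\ell^2)/T$. Consequently $\mathbb E\bar D_T\le C/\sqrt T$ for any demonstrator.

*Proof.* At its $j$-th relevant pull, an arm has count at least $j$. At the $j$-th relevant round, $\hat a^*$ has count at least $\gamma(j-1)/2-2\ell^2$. Sum the resulting bounds on $\sigma$, using $\sigma\le1$ for $j\le C\ell^2$. When (T3) fails, use $\bar D_T\le2$. ∎

Lemmas A.2–A.4 are deterministic. They hold for **every** typical explanation of a transcript satisfying (T3).

**Lemma A.2 (Counts).** For all $a$ and $t\le T$,
$$t\lesssim n_{a,t}\exp(2L\delta_a^2n_{a,t})\qquad\text{and}\qquad n_{a,t}\lesssim\delta_a^{-2}.$$

*Proof.* In each round $s$, the most probable arm $b$ has $q_{b,s}\ge1/K$, so $z_{b,s}\ge-C$. By (4),
$$\kappa_s-\theta_1\le\frac{W_b(n_{b,s})+C}{\sqrt{n_{b,s}}}-\delta_b\le\frac{2\Lambda}{\sqrt{n_{b,s}}}-\delta_b.\tag{5}$$

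Put $n=n_{a,t}$ and $y=\delta_a\sqrt n$. By (T3), the most probable arm has count at most $n$ in at most $K^2(2n+4\ell^2)$ rounds. In every other round $s<t$, (4) and (5) give $z_{a,s}\ge-y-3\Lambda$, so $q_{a,s}\gtrsim e^{-2Ly^2}$. By (T3), there are $\tilde O(ne^{2Ly^2})$ such rounds. This proves the first claim. In particular, $n_{1,s}\gtrsim s$.

For the second claim, let $\delta_a>0$. Consider the final interval of rounds in which both $n_{1,s}$ and $n_{a,s}$ exceed $\ell^4/\delta_a^2$. Before it, arm $a$ is pulled $\tilde O(\delta_a^{-2})$ times. Within it,
$$\sigma_{1,s}z_{1,s}-\sigma_{a,s}z_{a,s}=\mu_{1,s}-\mu_{a,s}\ge\delta_a/2.$$
So either $z_{a,s}\le-\ell^2/4$, which gives $q_{a,s}\le1/T$, or $z_{1,s}\ge\delta_a\sqrt{n_{1,s}}/4$, which gives $q_{a,s}\le1-q_{1,s}\lesssim1/(\delta_a^2s)$. Sum over $s$ and apply (T3). ∎

It follows that every $a\in S$ has $\delta_a^2T_2\le1$. Moreover, any arm with $\delta_a^2T_2\le1$ has $n_{a,t}\gtrsim t$ for all $t\le T_2$.

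**Lemma A.3 (Scores).** Suppose $|S|\ge2$ and put $\omega=1/(4L^2)$. For all $a$ and $t\le T_2$,
$$|\kappa_t-\theta_1|\lesssim t^{-1/2},\qquad |z_{a,t}|\lesssim1,\qquad 1-q_{a,t}\gtrsim1,\qquad q_{a,t}\lesssim(n_{a,t}/t)^\omega .$$

*Proof.* We have $\delta_2\sqrt t\le1$, so arms 1 and 2 have counts $\gtrsim t$. One of them has probability at most $1/2$, and hence score at most $C$. By (4), this bounds $\kappa_t-\theta_1$ from below. For the upper bound, use (5). Either $\delta_b\sqrt{n_{b,t}}\ge2\Lambda$, so that $\kappa_t\le\theta_1$, or Lemma A.2 gives $n_{b,t}\gtrsim t$. The bound on scores now follows from (4) and Lemma A.2.

If $\kappa_t\ge\theta_1$, all scores are at most $\Lambda$. Otherwise $z_{1,t},z_{2,t}\ge-\Lambda-1$. In both cases the tail bounds give $1-q_{a,t}\gtrsim1$ for every $a$.

For the last claim, if $\sqrt{n_{a,t}}|\kappa_t-\theta_1|>1$, then $n_{a,t}\gtrsim t$ and there is nothing to prove. Otherwise $z_{a,t}\le\Lambda+1-y$, where $y=\delta_a\sqrt{n_{a,t}}$. Then $q_{a,t}\lesssim e^{-y^2/(2L)}\lesssim(n_{a,t}/t)^\omega$ by Lemma A.2. ∎

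**Lemma A.4 (Increments).** Suppose $|S|\ge2$ and $t_0\le t\le T_2/2$. Call an arm *large* if $n_{a,t}\ge t^{3/4}$, and call $[t,t+\sqrt t]$ the *window* at $t$.

(i) For $t\le s\le t+2\sqrt t$, we have $\sqrt t(\kappa_s-\kappa_t)\approx0$, and $z_{b,s}\approx z_{b,t}$ for large $b$. The two most probable arms at time $t$ are large, and each is pulled $\gtrsim\sqrt t$ times in the window.

(ii) Put $a=a_t$, $n=n_{a,t}$ and $\xi_t=\xi_{a,n}$. Then
$$\nabla z_{b,t}=-\sqrt{n_{b,t}}\,\nabla\kappa_t\quad(b\ne a),\qquad \nabla z_{a,t}+\sqrt{n+1}\,\nabla\kappa_t=\frac{\xi_t}{\sqrt{n+1}}+\tilde O(1/n).\tag{6}$$
Also, $\sqrt t\,\nabla\kappa_t$ and every $\nabla z_{b,t}$ are $\tilde O(n^{-1/2})$.

(iii) We have $\nabla\kappa_t=A_t\xi_t+\tilde O(1/(n\sqrt t))$, where $A_t=\tilde O((nt)^{-1/2})$ is determined by the past and $a_t$.

*Proof.* Let $t\le s\le2t$. Suppose that arm $b$ has count $n_b$ at time $t$ and is pulled $j$ times in $[t,s)$, with total noise $\Xi$. The posterior update gives
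$$z_{b,s}=z_{b,t}+\zeta_b-\sqrt{n_{b,s}}(\kappa_s-\kappa_t),$$
where
$$\zeta_b=\frac{\sqrt{n_b}\,z_{b,t}+j(\theta_b-\kappa_t)+\Xi}{\sqrt{n_b+j}}-z_{b,t}=\frac\Xi{\sqrt{n_b+j}}+\tilde O(j/n_b).$$
Here we used $\theta_b-\kappa_t=(z_{b,t}-W_b(n_b))/\sqrt{n_b}$. Taking $s=t+1$ proves (6).

By Lemma A.3, the two most probable arms at time $t$ have probabilities $\gtrsim1$, and hence counts $\gtrsim t$. At their scores, $v'=v(1-v)\lambda'\gtrsim1$. Also $|v'|,|v''|\lesssim1$ at all arguments of size $\tilde O(1)$.

Let $B$ be any set of arms containing the most probable one. The differences
$$v\big(z_{b,t}-\sqrt{n_{b,s}}(\kappa_s-\kappa_t)\big)-v(z_{b,t}),\qquad b\in B,$$
all have the same sign. Since $\sqrt t|\kappa_s-\kappa_t|\lesssim1$, the difference for the most probable arm has modulus $\gtrsim\sqrt t|\kappa_s-\kappa_t|$. Each difference equals $q_{b,s}-q_{b,t}+\tilde O(|\zeta_b|)$. Probabilities sum to one, so
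$$\sqrt t\,|\kappa_s-\kappa_t|\lesssim\sum_{b\in B}|\zeta_b|+\sum_{b\notin B}(q_{b,t}+q_{b,s}).\tag{7}$$

For (i), let $B$ be the set of large arms. For these, (T2) gives $|\zeta_b|\lesssim t^{-1/8}$. The other arms have probabilities $\lesssim t^{-\omega/4}$. This proves the first sentence of (i), and (T3) then gives the number of pulls. For (ii), apply (7) with $B=[K]$ and $s=t+1$.

For (iii), a Taylor expansion of $\sum_b\nabla q_{b,t}=0$ gives $\sum_bv'(z_{b,t})\nabla z_{b,t}=\tilde O(1/n)$. Substituting (6) proves the claim with
$$A_t=\frac{v'(z_{a,t})}{\sqrt{n+1}\,\sum_b\sqrt{n_{b,t+1}}\,v'(z_{b,t})},$$
because the sum in the denominator is $\gtrsim\sqrt t$. ∎

The next lemma concerns the true trajectory.

**Lemma A.5 (Steering).** Fix $u,\eta\in(0,1)$. There is $p=p(u,\eta,K,L)>0$ with the following property. Let $\sqrt T\le t\le T$, and let $a\ne b$ satisfy $\delta_a\sqrt t,\delta_b\sqrt t\le1/\ell$. There is an event $E_t$ of probability at least $p$ such that, on $G\cap E_t$, all but $\eta t$ of the rounds $s\le t$ satisfy
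$$|q_{a,s}-u|\le\eta,\qquad|q_{b,s}-(1-u)|\le\eta.$$
If $\delta_a^2T_2,\delta_b^2T_2\le1$, then with probability at least $1-\ell^{-3}$, the event $E_t$ occurs for some $t\in[Te^{-3\ell^{3/8}},T_4]$.

*Proof.* In this proof, constants may also depend on $u$ and $\eta$. Put $\eta'=\eta/(4K)$. Define target scores $x_a=v^{-1}(u)$, $x_b=v^{-1}(1-u)$, and $x_i=v^{-1}(\eta')$ for every other arm. The targets are bounded uniformly over $\mathcal V$. Choose a constant $w>0$ such that moving by at most $3w$ from a target changes $v$ by at most $\eta'$.

*The event.* Realize $\xi_{i,n}=B_i(n+1)-B_i(n)$ with independent Brownian motions. Put $t'=\lceil t/\tau\rceil$ and
$$Y_i(x)=\frac{B_i(t'+xt)-B_i(t')}{\sqrt{xt}}.$$
For a constant $\nu\in(0,1)$ chosen below, let $E_t$ be the event that, for all $i$,
$$|Y_i(x)-x_i|\le w\ \text{ on }[\nu/2,1],\qquad |Y_i(x)|\le A+\sqrt{\frac{\log_+(\nu/x)}{16L}}\ \text{ on }(0,1].$$

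The constant $A\ge\max_i|x_i|+w$ can be chosen independently of $\nu$. By scaling, staying within $w/2$ of the targets on $[\nu/2,\nu]$ has a positive probability that does not depend on $\nu$. By the law of the iterated logarithm, for large $A$ the second condition fails on $(0,\nu]$ with less than half that probability. The paths then remain within $w$ of the targets on $[\nu,1]$ with conditional probability bounded below. Thus $\mathbb P(E_t)\ge p>0$.

On $G\cap E_t$, we claim that
$$|W_i(n)-x_i|\le2w\quad(\nu t\le n\le t),\qquad |W_i(n)|\le A+1+\sqrt{\frac{\log_+(\nu t/n)}{16L}}\quad(n\le t).\tag{8}$$
For $n\le t/\sqrt\tau$, this follows from (T1). For larger $n$, use
$$W_i(n)=\sqrt{1-t'/n}\;Y_i\big((n-t')/t\big)+\sqrt{t'/n}\;W_i(t'),$$
where $t'/n$ and the last term are both $o(1)$.

*Both arms reach count $\nu t$ early.* For $j\ge0$ with $n=2^{-j}\nu t\ge1$, consider the rounds $s\le t$ in which $n/2<n_{a,s}\le n$. In all but $K^2(2n+4\ell^2)$ of them, the most probable arm has count above $n$. In that case (4), (5) and (8) give
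$$z_{a,s}\ge-C-2\sqrt{(j+1)\log2/(16L)},$$
so $q_{a,s}\ge c2^{-j/2}$. By (T3), level $j$ lasts at most $C2^{j/2}(2^{-j}\nu t+\ell^2)$ rounds.

Summing over $j$, arm $a$ has count at most $\nu t$ in at most $C\nu t+o(t)$ rounds, with $C$ independent of $\nu$. The same holds for $b$. Discard these rounds. Also discard those in which some arm with count at most $\nu t$ has probability above $\eta'$. There are at most $K(2\nu t+4\ell^2)/\eta'$ of the latter. For small $\nu$, fewer than $\eta t$ rounds are discarded in total.

*The remaining rounds.* If $\kappa_s<\theta_1$, then (4) and (8) give $q_{a,s}\ge u-\eta'$ and $q_{b,s}\ge1-u-\eta'$. If $\kappa_s\ge\theta_1$, then $q_{a,s}\le u+\eta'$, $q_{b,s}\le1-u+\eta'$, and every other probability is at most $2\eta'$. In either case the conclusion follows because the probabilities sum to one.

Finally, $E_t$ depends only on Brownian increments in $[t/\tau,2t]$. The events $E_{T_{2j}}$ for $2\le j\le\ell^{1/8}$ are therefore independent, which gives the last assertion. ∎

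**Corollary A.6.** In Lemma A.5, take $u=3/4-\gamma/2$ and $\eta=\eta(\gamma)$ small enough. On $G\cap E_t$, arm $a$ is the most pulled arm at time $t$. Moreover, at least $ct$ rounds $s\le t$ satisfy
$$a_s=b,\qquad q_{a,s},q_{b,s}\ge\gamma,\qquad n_{a,s}-n_{b,s}\ge ct,\qquad\sigma_{b,s}-\sigma_{a,s}\ge c/\sqrt t.$$

*Proof.* We have $1/2<u<1-\gamma$. By (T3), $n_{a,s}=us+O(\eta t)$ and $n_{b,s}=(1-u)s+O(\eta t)$ for all $s\le t$. Take the non-exceptional pulls of $b$ in $[t/2,t]$. ∎

## Appendix B. Proof of Proposition 4.2

Work on $G$ with $|S|\ge2$. Plain symbols refer to the true explanation, and tildes refer to another typical one. The further events discarded below depend only on the true trajectory. The conclusion therefore holds for all typical explanations simultaneously.

Put $F=\tilde v^{-1}\circ v=\tilde\lambda^{-1}\circ\lambda$, so that $\tilde z_{a,t}=F(z_{a,t})$. Apply Lemma A.3 to both explanations. By Definition 2.2, on the convex hull of all scores up to time $T_2$,
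$$F'>0\qquad\text{and}\qquad|F'|,|F''|,|F'''|\lesssim1.$$
Let $S_0=\{a:\delta_a^2T_2\le1\}$. This deterministic set contains $S$, and hence arms 1 and 2. Its arms are large at all times in $[t_0,T_2]$.

### Step 1: the slope is one along the trajectory

We show that
$$F'(z_{a,t})\approx1\qquad\text{for }a\in S_0\text{ and }t_0\le t\le T_3.\tag{9}$$

**Case $K\ge3$.** Almost surely $\nabla\kappa_s\ne0$ for all $s$, since only one reward value leaves the threshold unchanged. Put $\rho_s=\nabla\tilde\kappa_s/\nabla\kappa_s$ for $s$ in the window at $t$. For every $b\ne a_s$, large or not, (6) and Lemma A.4(i) give
$$\rho_s=\frac{F(z_{b,s+1})-F(z_{b,s})}{z_{b,s+1}-z_{b,s}}\approx F'(z_{b,s})\approx F'(z_{b,s+1}).$$
Two consecutive rounds leave a common arm unpulled, so $\rho_s\approx\rho_{s+1}$.

Let $i$ be the most probable arm at time $t$, and put $\varphi=F'(z_{i,t})$. At least two arms, including $i$, are pulled in the window. So it contains two consecutive rounds of which exactly one pulls $i$. Comparing these rounds gives $F'(z_{b,t})\approx\varphi$ for every large $b$.

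At each pull of $i$ in the window, we therefore have
$$\nabla\tilde z_{i,s}=(\varphi+\mathrm{ng})\nabla z_{i,s},\qquad\nabla\tilde\kappa_s=(\varphi+\mathrm{ng})\nabla\kappa_s.$$
Lemma A.4(ii), applied to both explanations, gives $\tilde\xi_s\approx\varphi\xi_s$. These pulls use an interval of $\gtrsim\sqrt t$ noise entries. Averaging squares and applying (T2) to both explanations yields $\varphi^2\approx1$. This proves (9).

**Case $K=2$.** Write $q_s=q_{1,s}$, $r_s=\sqrt{n_{1,s}/n_{2,s}}$, $h=v^{-1}$ and $\tilde h=\tilde v^{-1}$. Both counts are $\gtrsim s$ and both probabilities are $\gtrsim1$. On this range, $1\lesssim h'\lesssim1$ and $|h|,|h''|\lesssim1$, and the same bounds hold for $\tilde h$.

At a pull of arm 1, (6) gives
$$\xi_s\approx\sqrt{n_{1,s}+1}\,\big(h'(q_s)+r_sh'(1-q_s)\big)\nabla q_s.$$
The same holds with tildes on $\xi$ and $h$. The bracket changes negligibly over a window, so averaging squares as above shows that the two brackets agree up to a negligible amount. With $\psi=\tilde h'-h'$, we obtain
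$$|\psi(q_s)+r_s\psi(1-q_s)|\le\chi\qquad(t_0\le s\le2T_3),\tag{10}$$
where $\chi=t_0^{-c}$ for a constant $c\le1/2$.

To separate the two terms, we find nearby times with almost the same $q$ but different $r$. For $t\le s<s'\le2t$, let
$$X_{s,s'}=\sum_{j=s}^{s'-1}\frac{\pm\xi_j}{n_{a_j,j}+1},$$
with the plus sign when $a_j=1$. By (T1), the increment of $\mu_1-\mu_2$ from $s$ to $s'$ is $X_{s,s'}+\tilde O((s'-s)t^{-3/2})$. Since $\mu_1-\mu_2=\sigma_1h(q)-\sigma_2h(1-q)$, the mean value theorem gives
$$q_{s'}-q_s=\alpha_{s,s'}\sqrt t\,X_{s,s'}+\tilde O((s'-s)/t),\qquad1\lesssim\alpha_{s,s'}\lesssim1.\tag{11}$$
By (T2) and summation by parts, it follows that
$$|q_{s'}-q_s|\lesssim\sqrt{(s'-s)/t}.\tag{12}$$

Split the rounds of $[t,2t]$ into blocks of length $k=\lceil\chi^{1/2}t\rceil$. Clip the moduli of the coefficients in $X$ at $\ell^C/t$, which changes nothing on our event. Given the past, a block sum $X$ has mean zero, second moment at least $k/(9t^2)$, and fourth moment $\lesssim k^2/t^4$. By Hölder's inequality,
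$$\mathbb EX_+=\mathbb EX_-=\tfrac12\mathbb E|X|\gtrsim\sqrt k/t.$$
By the Paley–Zygmund inequality, each sign occurs with modulus $\gtrsim\sqrt k/t$ with conditional probability $\gtrsim1$.

Consequently, one of the first $\ell^C$ disjoint triples of blocks has signs $+,-,+$ with such moduli, except with probability $T^{-2}$. Discard this failure event for every $t\in[t_0,T_3]$.

By (11), $q$ rises, falls and rises over this triple, each time by at least $d:=\ell^{-C}\chi^{1/4}$. Meanwhile the fraction $\pi_s=n_{1,s}/(s+1)$ moves by $O(k/t)=o(d)$. So either the value of $q$ at the end of the first block exceeds $\pi$ by $d/3$ throughout the triple, or its value at the end of the second block is below $\pi$ by $d/3$ throughout.

The two cases are symmetric, so take the first and call that value $q^*$. Let $[s,s']$ be the maximal interval around the end of the first block on which $q\ge q^*-d/6$. It lies inside the triple. By (12),
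$$|q_{s'}-q_s|\lesssim t^{-1/2}\le\chi\qquad\text{and}\qquad s'-s\gtrsim d^2t.$$
Since $d^2\sqrt t\gtrsim t_0^{1/4}$, (T3) gives
$$\pi_{s'}-\pi_s\ge\frac{(s'-s)d/6-\ell\sqrt{s'-s}-\ell^2}{s'+1}\gtrsim d^3.$$
As $r=\sqrt{\pi/(1-\pi)}$, we get $r_{s'}-r_s\gtrsim\chi^{3/4}$.

Subtracting (10) at $s$ and $s'$ now gives $|\psi(1-q_s)|\lesssim\chi^{1/4}$, and then (10) gives the same for $\psi(q_s)$. By (12), $q_s\approx q_t$. Since $F'(h(q))=\tilde h'(q)/h'(q)$, this proves (9).

### Step 2: $F$ is a translation

Apply Lemma A.5 to all ordered pairs in $S_0$, with $u=1-\gamma/2$ and $\eta=\gamma/2$. Outside an event of probability $K^2\ell^{-3}$, each arm of $S_0$ has probability at least $1-\gamma$ at some time in $[t_0,T_3]$, and at most $\gamma$ at another.

Let $\mathcal I$ be the convex hull of the scores of these arms during this period. The hull of each single arm's scores contains $v^{-1}([\gamma,1-\gamma])$, and each arm's score moves in negligible steps. Every point of $\mathcal I$ is therefore negligibly close to a score covered by (9). Thus $F'\approx1$ on $\mathcal I$, and $c\le|\mathcal I|\lesssim1$.

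Taylor's formula gives
$$\sup_{\mathcal I}|F''|\le\frac2x\sup_{\mathcal I}|F'-1|+x\sup_{\mathcal I}|F'''|\qquad(0<x\le|\mathcal I|/2).$$
Optimizing over $x$ shows that $F''\approx0$. So there is a number $\tilde\beta=\tilde O(1)$ such that
$$f(z):=F(z)-z-\tilde\beta$$
and its first two derivatives are negligible on $\mathcal I$. This proves (a).

### Step 3: threshold errors do not accumulate

Put $y_s=\tilde\kappa_s-\kappa_s$. Let $b_s=2$ if $a_s=1$, and $b_s=1$ otherwise. Abbreviate $z_s=z_{b_s,s}$. Since $b_s$ is not pulled in round $s$, Lemma A.4 gives, for $t_0\le s<T_3$,
$$\nabla y_s=-\sigma_{b_s,s}\big(f(z_{b_s,s+1})-f(z_s)\big)=f'(z_s)A_s\xi_s+\frac{\mathrm{ng}}{n_{a_s,s}\sqrt s}.$$
We have $\sum_s1/n_{a_s,s}\le K(1+\ell)$, so the remainders from time $t$ onward sum to $\mathrm{ng}/\sqrt t$.

The main terms need care, because $f$ may depend on the whole transcript. For $x\in[-\infty,\infty)$, define
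$$U_t(x)=\sum_{s=t}^{T_3-1}\mathbf 1\{z_s\ge x\}A_s\xi_s.$$
Here $A_s$ is clipped at the bound of Lemma A.4(iii), which changes nothing on our event. The coefficients are known before $\xi_s$ is drawn, and their squares sum to $\tilde O(1/t)$ on every trajectory.

Hence $\sqrt t\,U_t(x)$ is subgaussian with variance proxy $\tilde O(1)$. It follows that $U(x):=\max_t\sqrt t\,|U_t(x)|$ has mean $\tilde O(1)$, uniformly in $x$. Let $[-\ell^C,\ell^C]$ be the range of scores given by Lemma A.3. By Fubini's theorem and Markov's inequality, outside an event of probability $\ell^{-2}$,
$$U(-\infty)+\int_{-\ell^C}^{\ell^C}U(x)\,dx\lesssim1.$$
This event does not involve $f$. On it,
$$\sum_{s=t}^{T_3-1}f'(z_s)A_s\xi_s=f'(\min\mathcal I)\,U_t(-\infty)+\int_{\mathcal I}f''(x)U_t(x)\,dx=\frac{\mathrm{ng}}{\sqrt t}.$$
Therefore $y_t=y_{T_3}+\mathrm{ng}/\sqrt t$ for $t_0\le t\le T_3$.

### Step 4: conclusion

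Let $a\in S$ and $t_0\le n\le T_4$. Since $n_{a,T_3}\gtrsim T_3$, arm $a$ has count $n$ at some time $t\in[n,T_3]$. Using $\mu=\kappa+\sigma z$ in both explanations, Steps 2 and 3 give
$$\tilde W_a(n)-W_a(n)\approx\tilde\beta+\sqrt n\,(y_{T_3}-\tilde\theta_a+\theta_a).$$
At $n=T_4$, (T1) shows that the last bracket is $\tilde O(T_4^{-1/2})$. For $n\le T_5$, the last term is thus $\tilde O(\tau^{-1/2})=o(1/\ell)$. This proves (b). ∎

## Appendix C. Proofs of the theorems of Section 4

### Upper bound in Theorem 4.3

Put $\bar W_a=H^{-1}\sum_{n=t_0}^{T_5}W_a(n)/n$. These variables are independent and Gaussian, with means $O(t_0^{-1/2})$ and variance
$$\frac1{H^2}\sum_{n,n'=t_0}^{T_5}\frac{\min(n,n')-1}{(nn')^{3/2}}=\frac{4H+O(1)}{H^2}=\frac{4+o(1)}\ell.\tag{13}$$

Suppose that (T3) and the conclusion of Proposition 4.2 hold, with $|S|\ge2$. Part (b) gives
$$\hat\beta-\tilde\beta=\frac1{|S|}\sum_{a\in S}\bar W_a+O(1/\ell).$$
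Part (a) and Lemma A.1 give
$$\mathcal E_T^\gamma=|\hat\beta-\tilde\beta|\,D_T+\frac{\mathrm{ng}}{\sqrt T},\qquad D_T\le\frac C{\sqrt T}.\tag{14}$$
Since $\mathbb E\max_a|\bar W_a|\le C/\sqrt\ell$, this case contributes at most $C/\sqrt{T\ell}$ to the expected error.

On every trajectory, $|\hat\beta|\le\Lambda$ and inverse links are uniformly bounded on $[\gamma,1-\gamma]$. Hence $\mathcal E_T^\gamma\le C\Lambda\bar D_T$. By Lemma A.1, each remaining case contributes $o(1/\sqrt{T\ell})$:

- If (T3) fails, the contribution is at most $C\Lambda/T$.
- If (T3) holds but the conclusion of Proposition 4.2 fails, it is at most $C\Lambda\ell^{-2}/\sqrt T$.
- If (T3) holds and $|S|=1$, then $|M|\le KT_1$, and it is at most $C\Lambda/\sqrt{\tau T}$. ∎

### Theorem 4.5 and the lower bound in Theorem 4.3

*Upper bounds.* On a relevant round, both the demonstrator's and the reference probabilities of the two arms lie in $[\gamma/2,1-\gamma/2]$. As in PMV, the mean value theorem bounds the error of iLITE with the reference link by $C\varepsilon\bar D_T$. Lemma A.1 then gives $C\varepsilon/\sqrt T$. On $\mathcal F_\varepsilon\cap\mathrm{LS}$, use Blind iLITE instead whenever $\varepsilon>\ell^{-1/2}$.

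*Lower bounds.* We use Le Cam's two-point method. Take $\theta=(0,0,-\frac12,\dots,-\frac12)$, and compare $v$-LS on $\theta$ with $\mathcal A_g$ on $\theta+g(1)\mathbf 1$. For a small constant $c_1$, we choose:

- for $\mathcal F_\varepsilon$, the bonus $g(n)=\beta(n-1)T^{-3/2}$ with $\beta=c_1\varepsilon$;
- for $\mathcal F_\varepsilon\cap\mathrm{LS}$, the bonus $g(n)=\beta/\sqrt n$ with $\beta=c_1\min\{\varepsilon,\ell^{-1/2}\}$.

In both cases $|g(n)|\le\beta/\sqrt n$ for $n\le T$. At a fixed threshold, the bonus therefore moves each probability by at most $\beta\sup v'$. Readjusting the threshold moves all probabilities in one direction, by at most $K\beta\sup v'$ in total. So $\mathcal A_g\in\mathcal F_\varepsilon$ for small $c_1$. In the second case, $\mathcal A_g$ is $v_\beta$-LS and also belongs to $\mathrm{LS}$.

In Lemma 4.1, the first bonus has $d_i=2\beta iT^{-3/2}$, and the second is covered by (3). In both cases $\sum_{i\le T}d_i^2\le Cc_1^2$. By Pinsker's inequality and data processing, the two transcript laws are within $Cc_1$ in total variation.

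By (2), on any transcript, the errors of an observer under the two hypotheses sum to at least
$$\frac1T\sum_{t\in M}\big|g(n_{\hat a^*,t})-g(n_{a_t,t})\big|.$$
Apply Corollary A.6 with $t=T$, $a=1$ and $b=2$. For either bonus, this sum is at least $c\beta/\sqrt T$ with probability at least $p/2$ under the first hypothesis. Choose $c_1$ so that the total variation distance is at most $p/4$. The two expected errors then sum to at least $cp\beta/(4\sqrt T)$.

This proves Theorem 4.5. Taking $\varepsilon=\gamma/4$ gives the lower bound of Theorem 4.3. ∎

### Theorem 4.4

All $o(1)$ terms below are uniform over $|\beta|\le\beta_0$. By Lemma A.2, on $G$ the set $S$ consists exactly of the $m$ optimal arms, and every other arm is pulled at most $\ell^C$ times.

*Upper bound.* Apply the last assertion of Lemma A.5 and Corollary A.6 to all ordered pairs of optimal arms. One of these pairs begins with $\hat a^*$. So, with probability $1-o(1)$,
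$$D_T\ge c\,e^{-2\ell^{3/8}}/\sqrt T.$$
The remainder in (14) is then $o(D_T/\ell)$, and
$$\frac{\mathcal E_T^\gamma}{D_T}=\Big|\frac1m\sum_{a\le m}\bar W_a\Big|+O(1/\ell).$$
By (13), $\frac12\sqrt{m\ell}\;\mathcal E_T^\gamma/D_T$ converges in law to $|Z|$.

*Lower bound.* Fix any observer, and put $e_t=\sigma_{\hat a^*,t}-\sigma_{a_t,t}$. Define an estimator of $\beta$ by
$$\bar\beta=\frac1{TD_T}\sum_{t\in M}\operatorname{sign}(e_t)\,(\Delta_t^v-\hat\Delta_t),$$
with $\bar\beta=0$ if $D_T=0$. By (2), $\Delta_t=\Delta_t^v-\beta e_t$. The triangle inequality gives
$$\mathcal E_T^\gamma\ge D_T\,|\bar\beta-\beta|.\tag{15}$$

By Lemma 4.1, the transcript can be simulated without knowing $\beta$ from the independent variables
$$\theta_a+\beta(\sqrt{i+1}-\sqrt i)+\xi_{a,i}.$$
With probability $1-o(1)$, the simulation uses at most $T$ of these variables for each optimal arm and at most $\ell^C$ for each other arm. By (3), this fixed Gaussian array has a sufficient statistic with law $\mathcal N(\beta,1/I_T)$, where $I_T=(1+o(1))\,m\ell/4$.

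Give $\beta$ the uniform prior on $[-\beta_0,\beta_0]$. Its posterior given the array is a normal law of variance $1/I_T$, truncated to this interval. With probability $1-o(1)$, the truncation removes mass $o(1)$. Every interval of radius $2x/\sqrt{m\ell}$ then has posterior mass at most $\mathbb P(|Z|<x)+o(1)$. Therefore
$$\sup_{|\beta|\le\beta_0}\mathbb P_\beta\Big(|\bar\beta-\beta|\ge\frac{2x}{\sqrt{m\ell}}\Big)\ge\mathbb P(|Z|\ge x)-o(1).$$
Together with (15), this completes the proof. ∎
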